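# Nuclear-norm Minimization Can Be Suboptimal for Noiseless Completion of Matrices with Smooth Non-linear Structure

Claude

*Autonomous unpublished manuscript*

*Abstract:* At a fixed noise level, nuclear-norm penalization is nearly rate optimal for completing a square matrix whose columns are $L$ times differentiable functions of a hidden $K$-dimensional variable. We ask how far its rate improves when the noise is removed. We consider bounded $n\times n$ matrices with an average of $m$ uniformly sampled entries per row, where $m$ lies between a power of $\log n$ and $n^{1/3}$. All rates are up to logarithmic factors. The minimax mean squared error is then $m^{-\min(2L/K,1)}$. We show that nuclear-norm minimization attains it when $L\ge K$. When $3K/8<L<K$, we construct a matrix, fixed before sampling, on which every minimizer misses it by a power of $m$. For Sobolev functions with $K/2<L<K$, we determine the worst-case rate of nuclear-norm minimization under an entrywise constraint: it is $m^{-(2L+K)/(3K)}$. The lower bounds also hold for the matrix lasso when both the noise and the penalty are very small.

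## 1. Introduction

Matrix completion methods estimate a large matrix from a small sample of its entries. Many of them use the nuclear norm, which was introduced as a convex substitute for rank. They are also applied to matrices whose structure is low-dimensional but not linear.

A standard model for such a matrix is $M_{ij}=f_j(\theta_i)$, where the points $\theta_i\in[0,1]^K$ are hidden and the functions $f_j$ have $L$ bounded derivatives. Chatterjee (2015), Xu (2018) and Udell and Townsend (2019) studied low-rank approximation in related models. For a square matrix with $m$ observations per row, Xiang et al. (2021) proved that a nuclear-norm estimator has mean squared error $m^{-2L/(2L+K)}$ up to a logarithm. They also proved that this rate is minimax at a fixed noise level.

Their rate does not improve as the noise vanishes. The same is true of the bounds of Koltchinskii et al. (2011), Negahban and Wainwright (2012) and Klopp (2014), in which the size of the entries acts as a second source of noise. Faster noiseless rates are available for the max norm (Foygel and Srebro, 2011). It is natural to expect them for the nuclear norm too, since it recovers incoherent low-rank matrices exactly (Candès and Recht, 2009; Gross, 2011; Chen, 2015), even at the optimal sample size (Hariri, 2026).

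Results on stability do not settle the question. Chen et al. (2020) obtain nearly optimal bounds for incoherent low-rank matrices with independent noise. Krahmer and Stöger (2021) prove instability, but their perturbation depends on the sample, and their inaccurate matrix is a feasible point that need not be the minimizer. The examples of Salakhutdinov and Srebro (2010) use non-uniform sampling.

This paper treats square matrices and noiseless uniform samples, with $m$ at least a power of $\log n$. The lower bounds also require $m\le n^{1/3}$. Up to logarithms, we show that:

1. nuclear-norm minimization is minimax optimal if $L\ge K$;
2. it is polynomially suboptimal on the class of Xiang et al. if $3K/8<L<K$, with or without an entrywise constraint;
3. with such a constraint, its exact exponent on the Sobolev version of the class is $(2L+K)/(3K)$ if $K/2<L<K$.

Our examples add a small perturbation to a rank-one matrix. The perturbation can be completed in many ways at almost the same cost. This freedom makes it cheaper to fit some observed entries of the rank-one part individually than to recover that part.

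## 2. Methods

### 2.1 Problem setup

Let $M\in\mathbb R^{n\times n}$. We observe $y_t=M_{i_tj_t}+\xi_t$ for $t\le N$, at independent uniform positions, with independent errors $\xi_t\sim N(0,\sigma^2)$. **Except in Corollary 1, $\sigma=0$.** Let $\Omega$ be the set of observed positions, and put
$$m=N/n,\qquad \rho=N/n^2,\qquad s=L/K,\qquad \operatorname{err}(X)=n^{-2}\|X-M\|_F^2 .$$
Throughout, $n$ is large and
$$\log^{C_0}n\le m\le n \tag{2.1}$$
for a sufficiently large $C_0=C_0(L,K)$.

Constants $c,C>0$ may depend on $L,K,\gamma$ and on the entrywise constraint when it is finite. We write $x\lesssim y$ for $x\le Cy\log^Cn$. "With high probability" means with probability tending to one, uniformly in $M$ and $N$. By Chernoff's inequality, with high probability each row and column contains at most $2m$ observations. We always work on this event.

The map $P_Q$ sets the entries outside a set of positions $Q$ to zero, and $X_S$ is $X$ with the rows outside $S$ set to zero. We write $\|X\|_\infty$ for the largest absolute entry and $\|X\|_{rc}$ for the largest Euclidean norm of a row or column. The max norm is
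$$\|X\|_{\max}=\min_{X=AB^T}\ \max_{i,j}\|A_i\|\,\|B_j\|,$$
where $A_i,B_j$ denote rows. We use the standard inequalities
$$\|AB^T\|_*\le\tfrac12(\|A\|_F^2+\|B\|_F^2),\quad \|X_S\|_*\le\sqrt{|S|n}\,\|X\|_{\max},\quad \|X\|_\infty\le\|X\|_{\max}\le\|X\|_{rc}. \tag{2.2}$$
We also use *pinching*: in any orthogonal block decomposition of $X$, the nuclear norms of the diagonal blocks sum to at most $\|X\|_*$.

### 2.2 Embeddable matrices and estimators

Fix integers $L,K\ge1$ and $\gamma>0$. For $q\in\{2,\infty\}$, let $\mathcal F_q$ consist of the $C^L$ functions $f:[0,1]^K\to[-1,1]$ whose partial derivatives of order $L$ have $L^q$ norm at most $\gamma$. Define
$$\mathcal M_q=\{M: M_{ij}=f_j(\theta_i),\ f_j\in\mathcal F_q,\ \theta_i\in[0,1]^K\}.$$
Thus $\mathcal M_\infty$ is the class of Xiang et al., with the entrywise bound needed by their upper bound made explicit. It is contained in the Sobolev class $\mathcal M_2$, which we consider only for $s>1/2$.

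A matrix *interpolates* if it agrees with $M$ on $\Omega$. For fixed $a\in[2,\infty]$, we study
$$\widehat M\in\arg\min\{\|X\|_*:\ P_\Omega X=P_\Omega M,\ \|X\|_\infty\le a\}. \tag{2.3}$$
The case $a=\infty$ is ordinary nuclear-norm minimization. It is the small-penalty limit of the matrix lasso
$$\widetilde M\in\arg\min_X\Big\{N^{-1}\sum_t(y_t-X_{i_tj_t})^2+\lambda\|X\|_*\Big\}. \tag{2.4}$$

Xiang et al. analyze a modification of (2.4) that soft-thresholds the singular values of $R=\rho^{-1}\sum_ty_te_{i_t}e_{j_t}^T$. Proposition 2 shows that removing the noise does not improve its exponent, which is why we turn to (2.3).

### 2.3 Approximating and constructing embeddable matrices

We first need a multiscale version of the piecewise polynomial approximation used by Xiang et al.

**Lemma 1.** *Let $M\in\mathcal M_\infty$, or let $M\in\mathcal M_2$ and $s>1/2$. Then $M=\sum_kM_k$ over $k\in\{1,2^K,4^K,\dots\}$, where*
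$$M_k=w_kA_kB_k^T,\qquad w_k=Ck^{1/2-s},$$
*and $A_k,B_k$ have at most $Ck$ columns and rows of norm at most one. If $M\in\mathcal M_\infty$, then also $\|M_k\|_\infty\le Ck^{-s}$.*

In particular, $\|M\|_{\max}\le C$ when $s>1/2$.

A matrix with compact singular value decomposition $U\Lambda V^T$ has *leverage at most $\ell$* if all rows of $U$ and $V$ have squared norm at most $\ell$. Embeddable matrices can have large leverage, but they are close to matrices that do not.

**Lemma 2.** *Let $s>1/2$, $M\in\mathcal M_2$ and $\log^2n\le m_0\le n$. Then $M=M_0+E$, where $M_0$ has leverage at most $m_0/n$ and*
$$\|E\|_{\max}\lesssim m_0^{1/2-s}+m_0^{-1/2},\qquad \|E\|_F^2\lesssim n^2/m_0 .$$

The next lemma supplies all our examples.

**Lemma 3.** *There is a constant $h\in(0,1]$ with the following property. Let $S,I_1,\dots,I_k$ be disjoint sets of rows. Suppose column $j$ of $M$ equals $c_{0j}\in[-h,h]$ on $S$, equals $c_{gj}$ on $I_g$, and is zero elsewhere.*

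*(i) If $|c_{gj}|\le hk^{-s}$ for all $g\ge1$ and all $j$, then $M\in\mathcal M_\infty$.*

*(ii) If $s>1/2$ and $\sum_{g\ge1}c_{gj}^2\le h^2k^{1-2s}$ for all $j$, then $M\in\mathcal M_2$.*

Appendix A proves these lemmas.

## 3. Rates of Convergence

Without noise, the estimator (2.3) improves on the exponent $2s/(2s+1)$ in each of the following cases.

**Theorem 1.** *Assume (2.1) and $\sigma=0$, and fix $M$. With high probability, every solution of (2.3) satisfies the following bounds.*

*(i) If $M\in\mathcal M_2$, $s>1/2$ and $a\in[2,\infty]$, then $\operatorname{err}(\widehat M)\lesssim m^{-\min(s,1)}$.*

*(ii) If $M\in\mathcal M_2$, $1/2<s<1$ and $a<\infty$, then $\operatorname{err}(\widehat M)\lesssim m^{-(2s+1)/3}$.*

*(iii) If $M\in\mathcal M_\infty$, $s\le1/2$ and $a<\infty$, then $\operatorname{err}(\widehat M)\lesssim m^{-2s/(s+1)}$.*

The proof is in Appendix B. It requires neither incoherence of $M$ nor any distributional assumption on the $\theta_i$. Besides the usual comparison $\|\widehat M\|_*\le\|M\|_*$, it uses optimality on each subset of rows and of columns.

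## 4. Lower Bounds

We begin with two benchmarks, proved in Appendix C. The first combines standard arguments, and its upper bound is in the spirit of Foygel and Srebro (2011). We include it for comparison and do not claim it as a contribution.

**Proposition 1.** *Assume (2.1) and $\sigma=0$. Consider $\mathcal M_\infty$, or $\mathcal M_2$ with $s>1/2$. For each $M$ in the class, every interpolant of least max norm has error $\lesssim m^{-\min(2s,1)}$ with high probability. Every estimator has error at least $cm^{-\min(2s,1)}$ with probability at least $1/2$ for some $M$ in the class.*

**Proposition 2.** *Assume (2.1), $m\le n/16$ and $\sigma=0$. There is $M\in\mathcal M_\infty$ such that, with high probability, soft-thresholding $R$ gives error at least $cm^{-2s/(2s+1)}$ at every threshold.*

Our main result shows that (2.3) can fall strictly between these benchmarks.

**Theorem 2.** *Assume (2.1), $m\le n^{1/3}$ and $\sigma=0$. In each case below there is a deterministic matrix $M$ such that, with high probability, the bound holds for every $a\in[2,\infty]$ and every solution of (2.3).*

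*(i) If $3/8<s<1$, then $M\in\mathcal M_\infty$ and*
$$\operatorname{err}(\widehat M)\ge c\,m^{-(2s+3)/5}\log^{-2}n .$$

*(ii) If $1/2<s<1$, then $M\in\mathcal M_2$ and*
$$\operatorname{err}(\widehat M)\ge c\,m^{-(2s+1)/3}.$$

The proof is in Appendix D. Part (ii) matches Theorem 1(ii). In part (i), the exponent $(2s+3)/5$ is smaller than $\min(2s,1)$ throughout the stated range. So among pairs with $L>3K/8$, and for these sample sizes, nuclear-norm minimization attains the minimax exponent on $\mathcal M_\infty$ exactly when $L\ge K$.

The table gives some worst-case exponents of $1/m$.

| Class | Soft-thresholding $R$ | Estimator (2.3), $a<\infty$ | Minimax |
|---|---|---|---|
| $\mathcal M_\infty$, $L=1$, $K=2$ | at most $1/2$ | between $2/3$ and $4/5$ | $1$ |
| $\mathcal M_\infty$, $L=2$, $K=3$ | at most $4/7$ | between $7/9$ and $13/15$ | $1$ |
| $\mathcal M_2$, $L=2$, $K=3$ | at most $4/7$ | $7/9$ | $1$ |
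| Either class, $L=K$ | at most $2/3$ | $1$ | $1$ |

The Sobolev example contains many thin diagonal blocks, in which a constant fraction of the observations are isolated. The cheapest way to fit an isolated observation gives its row and column the same factor vector, and any direction will do. We choose these directions so that they also fit the observed entries in other rows.

Blocks of the required height do not belong to $\mathcal M_\infty$. For part (i), we hide them by subtracting a low-rank matrix that agrees with them on the diagonal blocks and is small elsewhere. This uses the familiar fact that the identity has entrywise approximations of low rank (see Alon, 2009).

The failure does not require exact interpolation.

**Corollary 1.** *Under the other assumptions of Theorem 2, its bounds hold for every solution of (2.4) whenever $\sigma\le1/m$ and $0<\lambda\le1/(N\sqrt m)$.*

This includes the noise-proportional choice $\lambda=C\sigma\sqrt{\log n/(Nn)}$ when $0<\sigma\le c/(m\sqrt{\log n})$.

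## 5. Discussion

The optimality proved by Xiang et al. concerns a fixed noise level, and our results do not contradict it. They show that in the noiseless problem a threshold appears at $L=K$. Just below it, replacing the nuclear norm by the max norm improves the worst-case exponent, even under uniform sampling.

Several questions remain open. On $\mathcal M_\infty$ with $L<K$, we do not determine the exact exponent of (2.3), and for $L\le3K/8$ we do not decide whether it is optimal. The matching upper bound on $\mathcal M_2$ uses the entrywise constraint. The restriction $m\le n^{1/3}$ comes from counting four-cycles in the sample. Finally, our examples do not exclude that (2.4) is optimal with a penalty larger than the noise alone would suggest.

# Supplementary Materials

## A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Partition $[0,1]^K$ into $k$ equal cubes. On each cube $Q$, the function $f_j$ is uniformly within $e_Q$ of a polynomial of degree below $L$. For $\mathcal F_\infty$, Taylor's theorem gives $e_Q=Ck^{-s}$. For $\mathcal F_2$ with $L>K/2$, the Bramble–Hilbert estimate (Brenner and Scott, 2008, Section 4.3) gives
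$$e_Q^2=Ck^{1-2s}\sum_{|\nu|=L}\int_Q|\partial^\nu f_j|^2 .$$
In both cases $\sum_Qe_Q^2\le Ck^{1-2s}$ and $\max_Qe_Q\to0$.

Let $M_k$ be the difference between the approximation at level $k$ and the preceding one, evaluated at the $\theta_i$. On $Q$, this difference is a polynomial bounded by $e_Q+e_{Q'}$, where $Q'$ is the parent cube. Its coefficients in the monomials rescaled to $Q$ satisfy the same bound up to a constant. For $k=1$ we take the approximation itself, which is bounded by $C$.

Let row $j$ of $B_k$ list these coefficients over all cubes. Let row $i$ of $A_k$ contain the rescaled monomials at $\theta_i$ in the positions belonging to its cube. Normalizing the rows gives the claim. ∎

*Proof of Lemma 2.* Put $k_0=\lfloor cm_0/\log n\rfloor$. By Lemma 1,
$$\sum_{k>k_0}M_k=wA'B'^T,\qquad w=Ck_0^{1/2-s},$$
where $A',B'$ have rows of norm at most one. Let $Q$ contain the first $k_0$ right singular vectors of $A'$, after padding with zero columns if needed. Since $\|A'(I-QQ^T)\|_{op}^2\le n/k_0$, the matrix $E_1=wA'(I-QQ^T)B'^T$ satisfies
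$$\|E_1\|_{\max}\le w,\qquad \|E_1\|_F\le wn/\sqrt{k_0}.$$

Treat $w(A'Q)(B'Q)^T$ as one more term of Lemma 1, with $k=k_0$. Concatenating the factors gives $M-E_1=A\Lambda B^T$, with $\Lambda$ diagonal. Here $A,B$ have $r\le Ck_0=o(n)$ columns and squared row norms at most $C\log n$.

Let $\widetilde A,\widetilde B$ have independent $N(0,1/k_0)$ entries, and put $M_0=(A+\widetilde A)\Lambda(B+\widetilde B)^T$. Projecting $A+\widetilde A$ orthogonally to the columns of $A$ leaves a Gaussian matrix with at least $n-r$ rows. So with high probability the least singular value of $A+\widetilde A$ is at least $\frac12\sqrt{n/k_0}$.

Also with high probability, the block $\widetilde A_k$ at each level $k$ has squared row norms at most $C(k/k_0)\log n$. The same statements hold for $B$. The leverage of $M_0$ is therefore at most $Ck_0\log n/n\le m_0/n$.

We have $E=E_1-E_2$, where
$$E_2=\sum_{k\le k_0}w_k(\widetilde A_kB_k^T+A_k\widetilde B_k^T+\widetilde A_k\widetilde B_k^T).$$
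The row bounds give
$$\|E_2\|_{\max}\lesssim k_0^{-1/2}\sum_{k\le k_0}k^{1-s}\lesssim k_0^{1/2-s}+k_0^{-1/2},$$
where the sum runs over the levels. Each product in $E_2$ has expected squared Frobenius norm at most $Cn^2/k_0$, and $\sum_kw_k\le C$. By Markov's inequality, $\|E_2\|_F\le Cn/\sqrt{k_0}$ with probability at least $1/2$. Fix a realization with all these properties. ∎

*Proof of Lemma 3.* Choose disjoint cubes in $[0,1]^K$: one of constant side for $S$, and one of side $ck^{-1/K}$ for each $I_g$. Put a rescaled smooth bump $\varphi_g$ of height one in each, and set $f_j=\sum_{g\ge0}c_{gj}\varphi_g$. Place each $\theta_i$ at the peak of the bump for its group, or outside all supports if it has no group.

For $g\ge1$, the derivatives of order $L$ of $\varphi_g$ have supremum at most $Ck^s$ and $L^2$ norm at most $Ck^{s-1/2}$. The supports are disjoint, so both claims follow for small $h$. ∎

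## B. Deriving the Upper Bounds

We use three technical lemmas. The first bounds the rows of the factors of a minimizer. The second converts such bounds into an error bound. The third supplies a dual certificate.

Write $\widehat M=\widehat U\widehat\Lambda\widehat V^T$, $\widehat A=\widehat U\widehat\Lambda^{1/2}$ and $\widehat B=\widehat V\widehat\Lambda^{1/2}$.

**Lemma 4.** *For any $\Omega$, any feasible $X$ in (2.3), and any set $S$ of rows,*
$$\sum_{i\in S}\|\widehat A_i\|^2\le\|X_S\|_* .$$
*The analogous statement holds for columns and $\widehat B$.*

*Proof.* By optimality, there is a subgradient $G$ of the nuclear norm at $\widehat M$ such that $\langle G,X'-\widehat M\rangle\ge0$ for all feasible $X'$. It satisfies $\|G\|_{op}\le1$ and $G\widehat M^T=\widehat A\widehat A^T$. The constraints are entrywise, so $X'=X_S+\widehat M_{S^c}$ is feasible. Hence
$$\sum_{i\in S}\|\widehat A_i\|^2=\langle G,\widehat M_S\rangle\le\langle G,X_S\rangle\le\|X_S\|_* .\qquad∎$$

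Next, fix a matrix $M'$ and matrices $U,V$ whose rows have squared norm at most $\ell$. Consider representations
$$X=FV^T+UH^T+\sum_\nu A_\nu B_\nu^T$$
with at most $\log^2n$ terms in the sum. Let $x_\nu$ be the largest squared row norm in $A_\nu$ and $B_\nu$. The *cost* of the representation is
$$W=\ell(\|F\|_F^2+\|H\|_F^2)+\sum_\nu x_\nu(\|A_\nu\|_F^2+\|B_\nu\|_F^2).$$

**Lemma 5.** *There is an absolute constant $C_1$ such that the following holds with probability at least $1-4/n$, simultaneously for all $X$, $Q$ and $\beta\in[1,n]$. Suppose $X$ has a representation of cost $W$, and $Q$ is a rectangle obtained by deleting $e$ rows and columns in total. If $X=M'$ on $\Omega\cap Q$ and $\|P_Q(X-M')\|_\infty\le\beta$, then*
$$\|P_Q(X-M')\|_F^2\le\rho^{-1}\{W+\beta^2(1+e)\}\log^{C_1}n .$$

*Proof.* We combine the Occam argument of Blumer et al. (1987) with two compression devices: perceptron covering (Zhang, 2002) and random projection (see Alon and Klartag, 2017). We may assume $W\le n^4$, since otherwise the bound is trivial. Fix a power of two $u\in[1/n,\beta]$ and put $w=u/(5\log^2n)$. We describe each term of $X$ to entrywise accuracy $w$.

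For a row $f$ of $F$, start with $g=0$. While $|\langle f-g,V_j\rangle|>w$ for some $j$, add $\pm(w/\ell)V_j$ to $g$, using the sign of that inner product. Each step reduces $\|f-g\|^2$ by at least $w^2/\ell$. Thus $FV^T$ is described by at most $\ell\|F\|_F^2/w^2$ steps of $O(\log n)$ bits each. The term $UH^T$ is treated in the same way.

Now consider $A_\nu B_\nu^T$. Replace by zero each factor row $z$ with $x_\nu\|z\|^2\le w^2$. The entries this affects have size at most $w$. To each remaining row assign
$$q_z=\lceil Cx_\nu\|z\|^2w^{-2}\log n\rceil .$$
Let $g_1,g_2,\dots$ be independent standard Gaussian vectors. For a row $z$ of $A_\nu$ and a row $z'$ of $B_\nu$, put $q=\min(q_z,q_{z'})$. Then $q\ge C\log n$ and $q\ge C\|z\|^2\|z'\|^2w^{-2}\log n$. Bernstein's inequality gives
$$\Big|q^{-1}\sum_{l\le q}\langle g_l,z\rangle\langle g_l,z'\rangle-\langle z,z'\rangle\Big|\le w/2$$
with probability at least $1-n^{-3}$.

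Some realization satisfies this for all pairs and has all the numbers $\langle g_l,z\rangle$, $l\le q_z$, bounded by $n^C$. Record these numbers to precision $n^{-C'}$, together with the row indices. They determine the term to accuracy $w$, and the vectors $g_l$ need not be recorded.

Altogether, a string of length
$$b\le(1+e+W/u^2)\log^Cn$$
specifies $u$, $Q$ and a matrix $X'$ with $\|X'-X\|_\infty\le u/4$. It therefore specifies the set
$$D_u=\{(i,j)\in Q:|X'_{ij}-M'_{ij}|\ge u/2\}.$$
This set avoids $\Omega$ and contains every position of $Q$ where $|X-M'|\ge u$.

The decoding rule does not depend on $\Omega$. A fixed set $D$ avoids $\Omega$ with probability at most $\exp(-\rho|D|)$, and $\sum_b2^b\exp(-b)<4$. So with probability at least $1-4/n$, every set that is described by $b$ bits and avoids $\Omega$ has size at most $(b+\log n)/\rho$. The lemma follows from
$$\|P_Q(X-M')\|_F^2\le4+\sum_u4u^2|D_u| .\qquad∎$$

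We next recall the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_t$ be independent centered $d_1\times d_2$ matrices with $\|Z_t\|_{op}\le b$, and suppose that $\sum\mathbb EZ_tZ_t^T$ and $\sum\mathbb EZ_t^TZ_t$ have norm at most $v$. Then
$$\mathbb P\Big(\big\|\textstyle\sum_tZ_t\big\|_{op}\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2v+2bx/3)\}.$$

Given $N'$ independent uniform draws from a set of positions $Q$, put $\rho'=N'/|Q|$ and
$$\mathcal S(H)=\rho'^{-1}\sum_tH_{i_tj_t}e_{i_t}e_{j_t}^T .$$
For fixed $H$, the inequality shows that with probability at least $1-n^{-10}$,
$$\|\mathcal S(H)-P_QH\|_{op}\le C\|H\|_{rc}\sqrt{\log n/\rho'}+C\|H\|_\infty\log n/\rho'. \tag{B.1}$$

For $U,V$ with orthonormal columns, write $P_U^\perp=I-UU^T$, $\mathcal T^\perp X=P_U^\perp XP_V^\perp$ and $\mathcal TX=X-\mathcal T^\perp X$. The following is the golfing construction of Gross (2011), with the norms used by Chen (2015).

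**Lemma 6.** *Let $U\Lambda V^T$ be fixed, with leverage at most $\ell\le\rho/\log^3n$. With high probability, some $G$ supported on $\Omega$ satisfies $\|\mathcal TG-UV^T\|_F\le n^{-5}$ and $\|\mathcal T^\perp G\|_{op}\le1/2$.*

*Proof.* Split the sample into $\lceil10\log n\rceil$ nearly equal batches, so that each has $\rho'\ge c\rho/\log n$. Put
$$[H]=\max(\|H\|_\infty/\ell,\ \|H\|_{rc}/\sqrt\ell),\qquad \delta=C/\sqrt{\log n}.$$
Suppose $[H]\le1$, and let $\Xi=H-\mathcal S(H)$ for a fresh batch. By (B.1), $\|\Xi\|_{op}\le\delta$.

Each row of $\Xi V$ or $\Xi^TU$ is a sum of independent centered vectors of norm at most $2\ell^{3/2}/\rho'$, with total variance at most $\ell^2/\rho'$. By Bernstein's inequality, all these rows have norm at most $\delta\sqrt\ell$, except with probability $n^{-5}$. Since
$$\mathcal T\Xi=U(\Xi^TU)^T+(\Xi V)V^T-U(U^T\Xi V)V^T,$$
we obtain $[\mathcal T\Xi]\le3\delta$.

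Start from $H_0=UV^T$. Using successive batches, set $H_{t+1}=\mathcal T(H_t-\mathcal S_t(H_t))$ and $G=\sum_t\mathcal S_t(H_t)$. Then $[H_t]\le(3\delta)^t$, the difference $UV^T-\mathcal TG$ is the last $H_t$, and $\|\mathcal T^\perp G\|_{op}\le\sum_t\delta(3\delta)^t\le1/2$. ∎

*Proof of Theorem 1(i) and (ii).* Put $\ell=\rho/\log^{C_1+3}n$. Lemma 2 with $m_0=\ell n$ gives $M=M_0+E$, where $M_0=U\Lambda V^T$ has leverage at most $\ell$ and
$$\|E\|_*\le n\zeta,\qquad m^{-1/2}\le\zeta\lesssim m^{1/2-s}+m^{-1/2},\qquad\|E\|_F^2\lesssim n^2/m$$
for a suitable $\zeta$. These objects do not depend on $\Omega$.

*Step 1: the factors lie close to the spans of $U$ and $V$.* Take $G$ from Lemma 6 and put $G'=UV^T+\mathcal T^\perp G$, so that $\|G'\|_{op}\le1$. We have $\langle G,\widehat M-M\rangle=0$ and $\|\widehat M\|_*\le\|M\|_*\le Cn$. Hence
$$\langle G',\widehat M\rangle\ge\|M_0\|_*-n\zeta-n^{-3}\ge\|\widehat M\|_*-2n\zeta-n^{-3}.$$
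On the other hand, $\|\mathcal T^\perp G\|_{op}\le1/2$ and the inequality $xy\le(x^2+y^2)/2$ give
$$\langle G',\widehat A\widehat B^T\rangle\le\|\widehat M\|_*-\tfrac14\big(\|P_U^\perp\widehat A\|_F^2+\|P_V^\perp\widehat B\|_F^2\big).$$
Therefore
$$\|P_U^\perp\widehat A\|_F^2+\|P_V^\perp\widehat B\|_F^2\le9n\zeta. \tag{B.2}$$

*Step 2: a representation of small cost.* For $x\ge1$, let $Q$ be the rectangle on which $\|\widehat A_i\|^2\le x$ and $\|\widehat B_j\|^2\le x$. Put $D=\widehat M-M_0$. Then
$$D=(DV)V^T+U(U^TDP_V^\perp)+P_U^\perp\widehat MP_V^\perp .$$
The first two terms together cost at most $\ell\|D\|_F^2$.

Set $t_\nu=2^\nu x/\ell$. Group the singular values of $\widehat M$ into $(0,t_0]$ and the intervals $(t_{\nu-1},t_\nu]$ for $\nu\ge1$. There are $O(\log n)$ nonempty groups. Let $A_\nu,B_\nu$ consist of the corresponding columns of $P_U^\perp\widehat A$ and $P_V^\perp\widehat B$, so that the third term is $\sum_\nu A_\nu B_\nu^T$.

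Set the factor rows not indexed by $Q$ to zero, which changes nothing on $Q$. Every remaining row of $A_\nu$ or $B_\nu$ has norm at most
$$\sqrt x+\sqrt{\ell t_\nu}\le2\sqrt{\ell t_\nu}.$$
By (B.2), group zero costs at most $36xn\zeta$. For the other groups,
$$\sum_{\nu\ge1}t_{\nu-1}\|A_\nu\|_F^2\le\|P_U^\perp\widehat M\|_F^2=\|P_U^\perp D\|_F^2\le\|D\|_F^2,$$
and likewise for $B_\nu$. The total cost is thus
$$W\le17\ell\|D\|_F^2+36xn\zeta .$$

*Step 3: conclusion.* Since $D=E$ on $\Omega$, we may apply Lemma 5 with $M'=E$. Let $\beta\ge1$ bound $\|\widehat M-M\|_\infty$. The $e$ deleted rows and columns contribute at most $\beta^2ne$ to the squared error. Also $\|D\|_F^2\le2\|\widehat M-M\|_F^2+2\|E\|_F^2$, and our choice of $\ell$ lets us absorb the first of these terms. We obtain
$$\operatorname{err}(\widehat M)\lesssim\frac{1+x\zeta}{m}+\frac{\beta^2}{mn}+\frac{\beta^2e}{n}. \tag{B.3}$$

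For (i), apply Lemma 4 to $X=P_\Omega M$ and to single rows and columns. It shows that $x=\sqrt{2m}$ gives $e=0$, and that we may take $\beta=x+1$. Then (B.3) is $\lesssim m^{-1}+m^{-s}$.

For (ii), apply Lemma 4 to $X=M$. By (2.2), $\sum_{i\in S}\|\widehat A_i\|^2\le C\sqrt{|S|n}$ for every $S$, and similarly for columns. So for $\alpha\in(0,1)$, the choice $x=C/\sqrt\alpha$ gives $e\le2\alpha n$. With $\beta=a+1$, (B.3) becomes
$$\operatorname{err}(\widehat M)\lesssim m^{-1}+\alpha^{-1/2}m^{-s-1/2}+\alpha .$$
Take $\alpha=m^{-(2s+1)/3}$. ∎

*Proof of Theorem 1(iii).* Let $M_{\le k}$ be the sum of the levels up to $k$ in Lemma 1. For $k\ge C$, the matrix
$$X^{(k)}=M_{\le k}+P_\Omega(M-M_{\le k}) \tag{B.4}$$
is feasible. Its first term has max norm $\lesssim k^{1/2-s}$, and its second has row and column norms at most $C\sqrt m\,k^{-s}$. Hence
$$\|X^{(k)}_S\|_*\lesssim k^{1/2-s}\sqrt{|S|n}+|S|\sqrt m\,k^{-s}.$$

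Taking all rows and $k=m$ gives $\|\widehat M\|_*\lesssim nm^{1/2-s}$. Next put $\alpha=m^{-2s/(s+1)}$ and $k=\alpha m$, and apply Lemma 4 to the $\lceil\alpha n\rceil$ longest rows of each factor. All other factor rows then have squared norm $\lesssim\alpha^{-s}m^{1/2-s}$.

After the longest rows are deleted, $\widehat A\widehat B^T$ has cost $\lesssim n\alpha^{-s}m^{1-2s}$. Lemma 5 with $M'=M$ and $\beta=a+1$ gives $\operatorname{err}(\widehat M)\lesssim\alpha+\alpha^{-s}m^{-2s}=2\alpha$. ∎

## C. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* If $s>1/2$, then $M$ is an interpolant of bounded max norm. If $s\le1/2$, the interpolant $X^{(m)}$ in (B.4) has max norm $\lesssim m^{1/2-s}$, by (2.2). Every $X$ has a representation of cost at most $2n\|X\|_{\max}^2$. Lemma 5 with $e=0$ and $\beta=1+\|X\|_{\max}$ gives the upper bound.

For the lower bound, use Lemma 3 with groups of $\lceil n/m\rceil$ rows. In one prior, use only $S$ and take independent signs $c_{0j}=\pm h$. In another, use $k\asymp m$ groups and independent signs $c_{gj}=\pm hk^{-s}$.

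Each sign is unobserved with probability at least $\exp(-3)$, and these events are negatively correlated. So a constant fraction of the signs is unobserved with high probability. Given the data, those signs are independent and uniform. With high probability, any estimator therefore has error at least $c/m$ under the first prior and at least $cm^{-2s}$ under the second. ∎

*Proof of Proposition 2.* Take $M$ block diagonal, with blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The first block is constant and equal to $h$. The second has $k=\lceil C'm^{1/(2s+1)}\rceil$ groups of $\lfloor n/(2k)\rfloor$ equal rows with entries $\pm hk^{-s}$, and its remaining rows are zero. A typical choice of signs gives this block operator norm at most $Chnk^{-s-1/2}$. By Lemma 3, $M\in\mathcal M_\infty$.

The matrix $R$ is also block diagonal, and thresholding acts on each block separately. With high probability, the first block of $R$ has Frobenius norm at least $hn/\sqrt{5\rho}$. A threshold $t\le hn/(5\sqrt m)$ changes it by at most $t\sqrt n\le hn/(5\sqrt\rho)$. Since $\rho\le1/16$, the result has norm at least $0.9hn$, whereas the true block has norm at most $hn/2$. The error is then at least $c$.

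By (B.1), for large $C'$ the second block of $R$ has operator norm at most $hn/(5\sqrt m)$ with high probability. Every larger threshold sets it to zero, giving error at least $ck^{-2s}$. ∎

## D. Deriving the Lower Bound for Nuclear-norm Minimization

We construct $M$, exhibit an inaccurate interpolant of small nuclear norm, and then show that every accurate interpolant has larger nuclear norm.

### D.1 Constructing the matrix

Put $k=\lceil m\rceil$ and $b=\lfloor n/(4k)\rfloor$. Choose disjoint row groups $I_1,\dots,I_k$ and disjoint column groups $J_1,\dots,J_k$, all of size $b$. Let $O=\bigcup_gI_g\times J_g$, with indicator matrix $\mathbf 1_O$. Both $kb/n$ and $b\rho$ are at most $1/4$ and tend to $1/4$.

Set
$$\alpha=m^{-(2s+3)/5}\log^{-2}n\ \text{ in case (i)},\qquad \alpha=c\,m^{-(2s+1)/3}\ \text{ in case (ii)},$$
rounded down so that $\alpha n$ is an integer. Let $S$ be a set of $\alpha n$ rows outside the groups. With $h$ from Lemma 3, define
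$$\eta=200h\alpha^{3/2}m,\qquad E=\eta(\mathbf 1_O-Z),\qquad M=h\mathbf 1_S\mathbf 1^T+E,$$
where $Z$ is specified below. The rank-one part of $M$ has singular value $\tau=h\sqrt\alpha\,n$.

*Case (ii).* Take $Z=0$. For small $c$ we have $\eta\le hk^{1/2-s}$, so $M\in\mathcal M_2$ by Lemma 3.

*Case (i).* Put
$$r=\lceil C\eta^2k^{2s}\log n\rceil\asymp m^{(4s+1)/5}\log^{-5}n .$$
Since $r\log n=o(k)$, there are unit vectors $z_1,\dots,z_k\in\mathbb R^r$ with
$$|\langle z_g,z_{g'}\rangle|\le3\sqrt{\log n/r}\quad(g\ne g'),\qquad\sum_gz_gz_g^T\succeq\frac{k}{4r}I .$$
Indeed, normalized random sign vectors have these properties with high probability, by the Hoeffding and matrix Bernstein inequalities.

Let $Z$ equal $\langle z_g,z_{g'}\rangle$ on $I_g\times J_{g'}$ and zero elsewhere. Then $\|Z\|_*\le kb\le n/4$, and $Z$ has leverage at most $\ell=20r/n$. The matrix $E$ vanishes on $O$, and its other entries have size at most $3\eta\sqrt{\log n/r}\le hk^{-s}$. Thus $M\in\mathcal M_\infty$.

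In both cases $\|E\|_F\le nm^{-s}$. For large $C_0$, the stated ranges of $s$ give
$$\alpha\to0,\qquad \alpha m/\log n\to\infty,\qquad \eta\log n\to0,\qquad\|E\|_F=o(\tau). \tag{D.1}$$
The second relation uses $s<1$. In case (i), the last uses $s>3/8$.

### D.2 Properties of the sample

View $\Omega$ as a bipartite graph on the rows and columns. Call an edge of $\Omega\cap O$ *isolated* if it meets no other edge of $\Omega\cap O$. With high probability:

1. At most $n/8$ draws fall in $O$, and $\Omega\cap O$ has maximum degree at most $\log n$.
2. Every column has at most $d=2\alpha m$ observed entries in the rows $S$.
3. There are at least $n/30$ isolated edges.
4. At most $\sqrt\alpha\,m^3$ choices of $(i',j)\in O$, $i\in S$ and $j'\ne j$ satisfy $\{i,i'\}\times\{j,j'\}\subset\Omega$.

Properties 1 and 2 follow from binomial tail bounds and (D.1). The expected number of isolated edges is at least
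$$|O|\rho(1-2b/n^2)^{N}=(1+o(1))\,n\exp(-1/2)/16>n/27 .$$
Changing one draw changes this count by at most four. Since $N=o(n^2)$, the bounded differences inequality gives property 3. The expected count in property 4 is at most $|O|\,|S|\,n\rho^4\le\alpha m^3/16$, so Markov's inequality applies.

Let $\phi$ be the least nuclear norm of a matrix that equals one on $\Omega\cap O$. By property 1, $\phi\le n/8$. By pinching, some minimizer $\Pi$ is block diagonal along the connected components of $\Omega\cap O$. It is supported on $O$, so $P_\Omega\Pi=P_\Omega\mathbf 1_O$. Lemma 4, applied to single rows and columns of this problem, gives $\|\Pi\|_\infty\le\sqrt{\log n}$.

By duality, there is a matrix $\Sigma$, depending only on $\Omega\cap O$ and supported there, such that
$$\|\Sigma\|_{op}\le1,\qquad\langle\Sigma,\mathbf 1_O\rangle=\phi .$$
Put $\Phi=\eta(\phi+\|Z\|_*)$.

### D.3 An interpolant of small nuclear norm

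**Lemma 7.** *With high probability, some interpolant $X$ has $\|X\|_\infty\le2$ and $\|X\|_*\le\Phi+0.99\tau$.*

*Proof.* Let $J$ be the set of columns of the isolated edges, and write those edges as $(i(j),j)$. Let $X_1$ be $\eta\Pi$ with the isolated edges set to zero, and let $X_2=h\mathbf 1_S\mathbf 1_{J^c}^T$. Then
$$\|X_1\|_*=\eta(\phi-|J|),\qquad\|X_2\|_*\le\tau\sqrt{29/30}\le(1-1/60)\tau .$$

It remains to fit the isolated edges and the observations in $S\times J$. For $j\in J$, let $S_j=\{i\in S:(i,j)\in\Omega\}$. Take orthonormal vectors $\{u_i\}_{i\in S}\cup\{v_j\}_{j\in J}$. By property 2, we can define unit vectors
$$q_j=d^{-1/2}\sum_{i\in S_j}u_i+(1-|S_j|/d)^{1/2}v_j .$$
Assign $\sqrt\eta\,q_j$ to both column $j$ and row $i(j)$. Assign $h\sqrt{d/\eta}\,u_i$ to row $i\in S$, and zero to all other rows and columns. Let $X_3$ be the matrix of inner products between the row and column vectors.

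The matrix $X_3$ equals $\eta$ on each isolated edge. On $S\times J$, it equals $h$ at observed positions and zero at unobserved positions. By (2.2),
$$\|X_3\|_*\le\eta|J|+\frac{h^2d|S|}{2\eta}=\eta|J|+\frac{\tau}{200}.$$

The sum $X_1+X_2+X_3-\eta Z$ agrees with $M$ on $\Omega$, except at observed positions $(i(j),j')$ with distinct $j,j'\in J$. There it exceeds $M$ by $\eta|S_j\cap S_{j'}|/d$. Set those entries of $X_3$ to zero. By property 4, the nuclear norm of this correction is at most
$$\eta\sqrt\alpha\,m^3/d=100h\alpha m^3\le100\sqrt\alpha\,\tau=o(\tau),$$
where we used $m^3\le n$.

The corrected sum interpolates, and its entries are bounded by two because of (D.1). Its nuclear norm is at most $\Phi+(1-1/60+1/200+o(1))\tau\le\Phi+0.99\tau$. ∎

### D.4 Accurate interpolants have larger nuclear norm

**Lemma 8.** *With high probability, every interpolant $X$ satisfies*
$$\|X\|_*\ge\Phi+(1-o(1))\tau-2\|X-M\|_F .$$

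*Proof.* Put $X'=X_{S^c}$, which agrees with $E$ on $\Omega$. We first show that
$$\|X'\|_*\ge\Phi-o(\tau). \tag{D.2}$$
In case (ii), this follows from $\|X'\|_*\ge\langle\Sigma,X'\rangle=\eta\phi$.

In case (i), write $Z=U\Lambda V^T$, define $\mathcal T$ from these $U,V$, and put
$$H=-UV^T-\mathcal T\Sigma,\qquad G_0=\Sigma+H=-UV^T+\mathcal T^\perp\Sigma .$$
Then $\|G_0\|_{op}\le1$ and $\langle G_0,Z\rangle=-\|Z\|_*$. By property 1, the rows of $\Sigma V$ and $\Sigma^TU$ have norm at most $\sqrt\ell\log n$. Expanding $\mathcal T\Sigma$ as in Lemma 6 gives
$$\|H\|_\infty\le4\ell\log n,\qquad\|H\|_{rc}\le4\sqrt\ell\log n .$$

Condition on which draws fall in $O$ and on their positions. Then $H$ is fixed, and the remaining draws, of which there are at least $N/2$, are independent and uniform on $O^c$. Form $\mathcal S(H)$ from them and set $G=\Sigma+\mathcal S(H)$. By (B.1) and $\|P_OH\|_{op}\le b\|H\|_\infty$, with high probability
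$$\|G-G_0\|_{op}\le\delta:=C\sqrt{r/m}\,\log^2n .$$

The matrix $G$ is supported on $\Omega$ and equals $\Sigma$ on $O$. Therefore
$$(1+\delta)\|X'\|_*\ge\langle G,E\rangle=\eta\phi-\eta\langle G,Z\rangle\ge(1-\delta)\Phi .$$
Since $\Phi\le\eta n/2$, we get $\|X'\|_*\ge\Phi-\delta\eta n$. Our choices of $r$, $\eta$ and $\alpha$ give
$$\delta\eta\le C\eta^2m^{s-1/2}\log^{5/2}n\le C\alpha^3m^{s+3/2}\log^{5/2}n\le C\sqrt\alpha\,\log^{-5/2}n .$$
This proves (D.2).

Finally, let $u=\mathbf 1_S/\sqrt{|S|}$ and $v=\mathbf 1/\sqrt n$. Pinching gives
$$\|X\|_*\ge u^TXv+\|X'(I-vv^T)\|_*\ge u^TXv+\|X'\|_*-\|X'v\| .$$
Here $u^TXv\ge\tau-\|X-M\|_F$ and $\|X'v\|\le\|E\|_F+\|X-M\|_F$. Now apply (D.1) and (D.2). ∎

*Proof of Theorem 2.* The matrix of Lemma 7 is feasible for every $a\ge2$, so $\|\widehat M\|_*\le\Phi+0.99\tau$. Lemma 8 then gives $\|\widehat M-M\|_F\ge\tau/300$ for large $n$. Hence $\operatorname{err}(\widehat M)\ge c\alpha$. ∎

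*Proof of Corollary 1.* Let $\bar Y$ contain the average response at each observed position, and let $N_{ij}$ be the number of draws there. Optimality in (2.4) shows that the matrix with entries $N_{ij}(\bar Y-\widetilde M)_{ij}$ has operator norm at most $N\lambda/2$. Thus $\|P_\Omega(\bar Y-\widetilde M)\|_F\le\sqrt n\,N\lambda/2$.

With high probability, $\|P_\Omega(\bar Y-M)\|_F\le2\sigma\sqrt N$. Hence $D=P_\Omega(M-\widetilde M)$ satisfies
$$\|D\|_*\le\sqrt n\,\|D\|_F\le3n/\sqrt m=o(\tau).$$

Let $X$ be the interpolant of Lemma 7. The matrix $X-D$ agrees with $\widetilde M$ on $\Omega$, so optimality gives $\|\widetilde M\|_*\le\|X-D\|_*$. Therefore $\widetilde M+D$ is an interpolant of nuclear norm at most $\Phi+(0.99+o(1))\tau$. Lemma 8 and $\|D\|_F=o(\tau)$ give $\|\widetilde M-M\|_F\ge\tau/300$. ∎
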